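# The Largest Randomized Experiment Inside an Observational Study with Multi-Valued Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many of $N$ observational units can be kept if the kept sample must be close in total variation to a completely randomized experiment with $G$ arms. Suppose the covariate densities of the groups are unknown, bounded below on $[0,1]^d$, and Hölder of known order $\beta<d/2$. For every fixed $G\ge2$, the minimax size has exact order $N^\gamma$, where

$$\gamma=\frac{2(G-1)\beta+2b}{(G-1)d+2b},\qquad b=\beta-\frac{d(\beta-2)_+}{Gd+2}.$$

Each added arm strictly lowers the exponent. For $\beta>2$, we attain it by mixing matched sets of two sizes whose biases cancel. Next, suppose only the propensity scores are smooth, and the covariate density is merely bounded above and below. For $G\ge3$ and $1<\beta\le2$, the exponent is then given by $b=(G-1)\beta/(G-2+\beta)$, and centroid matching attains it. For $1<\beta<2$, dropping the density bounds strictly lowers this exponent, through sets without arithmetic progressions. Finally, with bounded densities, requiring the kept sample to represent the original population gives the exponent with $b=0$.

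## 1 Introduction

A matched observational study is usually analyzed as though its treatments had been assigned at random. Consider a comparison of never, former, and current smokers. The investigator discards people until the three groups look alike, and then uses methods designed for a three-arm trial. In this view, matching searches for an experiment hidden in the data (King and Nielsen, 2019). All arms must share one population, since separate pairwise matches estimate effects that need not be comparable (Lopez and Gutman, 2017).

Balance tests check whether the search has succeeded. Rosenbaum (2005) and Chen and Small (2022) give graph-based tests for two groups, and Dunipace (2022) develops such tests for multi-valued treatments. In the case study of that paper, the only match accepted by every test has lost two of its five arms. The paper closes by suggesting that a test be inverted to produce balance. This leads to a more basic question. How many units can any method keep, if the result must behave like an experiment under every test, and how does the answer depend on the number of arms?

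Earlier work studies particular procedures. Inexact matching can leave persistent bias and can invalidate randomization tests (Sävje, 2022; Guo and Rothenhäusler, 2023). Jin (2026) gives conditions under which such tests remain valid. Berrett et al. (2020) and Pimentel and Huang (2024) bound the total variation error caused by an estimated assignment model. Kim et al. (2022) give tight conditions on bin widths for permuting within bins. We know of no result that identifies the limit over all designs with several arms.

We find this limit when the smoothness $\beta$ is below $d/2$. There are four contributions.

1. For Hölder group densities bounded below, we find the exact order of the largest experiment for all $G\ge2$ and all $\beta<d/2$.
2. For smooth propensity scores and a covariate density bounded above and below, we find the exponent when $G\ge3$ and $\beta\le2$.
3. We show that this exponent drops when the density bounds are removed, provided $G\ge3$ and $1<\beta<2$.
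4. In the first two models, we find the exponent when the experiment must also represent the original population.

For example, take $G=3$, $d=10$ and $\beta=2$. The usual total variation bounds certify about $N^{3/11}$ units for caliper-matched triples, and about $N^{2/7}$ for a plug-in propensity estimate. The optimal exponents in the first, second and fourth problems are $1/2$, $8/17$ and $2/5$. With two arms, the first is $4/7$.

Several ideas are borrowed. Discarding observations to remove an unknown bias goes back to von Neumann (1951) and the Bernoulli factory of Keane and O'Brien (1994). Our coins use inverse binomial sampling (Haldane, 1945). Cancelling moments with signed weights is the idea behind higher-order kernels (Bartlett, 1963). In variance estimation, close pairs were used by Robins et al. (2008), and were combined with polynomial corrections by Dobriban et al. (2026) and Aronow and Lopatto (2026). The last paper also builds lower bounds from rough densities with prescribed moments, an approach we follow in Lemma 2. The new obstacle here is that a design can only keep or discard a unit. This positivity constraint causes both the dependence on $G$ and the change of regime at $\beta=2$.

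Section 2 gives the setting and Section 3 an example. Section 4 presents the designs and theorems, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setting

We observe independent pairs $(X_i,Z_i)$, $i\le N$, with $X_i\in[0,1]^d$ and $Z_i\in\{1,\dots,G\}$. Their common joint density is $f_g(x)$. The covariate density is $f=\sum_gf_g$, with law $F$, and the propensity scores are $e_g=f_g/f$.

Put $p=\lceil\beta\rceil-1$. The Hölder norm $\|u\|_\beta$ is the largest supremum norm of a derivative of order at most $p$, plus the largest $(\beta-p)$-Hölder constant of a derivative of order $p$. Throughout, $G\ge2$, $d$, $0<\beta<d/2$ and $L>G$ are fixed and known. We use three models.

- **Smooth, $\mathcal S$:** $f_g\ge1/L$ and $\|f_g\|_\beta\le L$ for all $g$.
- **Rough, $\mathcal R$:** $e_g\ge1/L$ and $\|e_g\|_\beta\le L$ for all $g$, and $1/L\le f\le L$.
- **Arbitrary, $\mathcal A$:** as in $\mathcal R$, with no bounds on $f$.

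A *design of size $m\ge1$* is a randomized rule that sees all the pairs and either aborts or selects $m$ distinct units from each group. Let $\mathbf X=(X_j^{(g)})$ be the $G\times m$ array of selected covariates, with each row in random order. Let $\mathbf X^\pi$ be this array after a uniform permutation of all $Gm$ entries. If the design aborts, both equal a special symbol. The loss is

$$\Delta=\mathbb P(\text{abort})+d_{\rm TV}(\mathbf X,\mathbf X^\pi)\in[0,1].$$

It is zero exactly when the design always yields a completely randomized experiment. Write $\Delta_N(m,\mathcal P)$ for the infimum over designs of the largest loss over a model $\mathcal P$.

A permutation test of balance at level $\alpha$, on any graph or statistic, rejects with probability at most $\alpha+\Delta$. Under unconfoundedness, potential outcomes are drawn from one Markov kernel given the covariates, so attaching them does not increase the distance. Hence every randomization-based test or interval computed from the kept units retains its guarantee up to $\Delta$, with no outcome model. These guarantees average over the discarded units.

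All our exponents have the form

$$\gamma(b)=\frac{2(G-1)\beta+2b}{(G-1)d+2b}.\tag{1}$$

The relevant values of $b$ are zero and

$$b_S=\beta-\frac{d(\beta-2)_+}{Gd+2},\qquad b_R=\min\Big\{\beta,\ \frac{(G-1)\beta}{G-2+\beta}\Big\}.$$

## 3 Motivating example

Take three treatments, and suppose three units share a covariate value. Keep the first unit if all three labels differ, and discard its companions. It is kept with label $g$ with probability $2e_1e_2e_3$, whatever $g$ is. Its label is therefore exactly uniform.

One companion is not enough. With $k$ companions, the probability of keeping the first unit with label $g$ is a homogeneous polynomial of degree $k+1$ that is divisible by $e_g$. If the three polynomials agree and are nonzero, they are divisible by $e_1e_2e_3$, so $k\ge2$. More arms thus require larger clusters, which are rarer.

Now place the first unit at $x$ and its companions at nearby points $y$ and $z$. The probability for label 1 becomes

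$$e_1(x)\{e_2(y)e_3(z)+e_2(z)e_3(y)\}.$$

Its first-order error depends only on $y+z-2x$. If the covariate density is smooth, this term averages out over the discarded companions. If the density is rough, we can instead insist that $x$ be near their centroid.

A second-order error remains. Nonnegative weights on $y$ and $z$ cannot remove it, because their second moments about $x$ are positive. A fourth unit can supply a correction of either sign, but clusters of four are scarce. Our design therefore uses many tight triples and a few wide quadruples, with the quadruples overcorrecting for the triples.

## 4 Matched sets, algorithms, and rates

### 4.1 Algorithms

Take $b=b_S$ in model $\mathcal S$, and $b=b_R$ in model $\mathcal R$ with $\beta\le2$. Put

$$D=(G-1)d,\qquad M=N^{\gamma(b)},\qquad s=(M/N)^{1/D}.$$

Equation (1) is equivalent to $N^{-\beta/d}s^b=M^{-1/2}$.

Let $r=N^{-1/d}s$. Let $R=r$ if $\beta\le2$, and $R=N^{-1/d}s^{(D+2)/(Gd+2)}$ if $\beta>2$. When $b=b_S$,

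$$N^Gr^D=M,\qquad r^2R^{\beta-2}=M^{-1/2},\qquad N^{G+1}R^{Gd}\le M(r/R)^2,\tag{2}$$

with equality in the last relation if $\beta>2$. In model $\mathcal R$ with $1<\beta\le2$, put $\eta=s^b$ and $\rho=\eta^{1/\beta}$. Then

$$N\rho^{d(G-2)}\eta^d=M,\qquad N^{-\beta/d}\eta=M^{-1/2}.\tag{3}$$

**Splitting.** Draw $N'\sim\text{Poisson}(N/2)$ and abort if $N'>N$. Assign each of the first $N'$ units to a main sample or a pilot sample by a fair coin. Outside an event of vanishing probability, these are independent Poisson processes with intensity $Nf_g/4$.

Fix a small $\tau>0$. Divide $[0,1]^d$ into cubic *blocks* of side $\ell_0\asymp N^{-(1-\tau)/d}$, and divide the blocks into cubic *cells* of side of order $N^{-1/d}$. The pilot sample supplies coins that nearly equalize the group densities.

**Lemma 1.** *Let $\omega=1$ in $\mathcal S$ and $\omega=f$ in $\mathcal R$. For any $\beta<d/2$, there are nonrandom functions $\pi_g$, depending on the unknown law, with*

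$$f_g\pi_g=\frac{\omega(1+\theta_g)}{4L}.$$

*Within each block, $|\theta_g|\le C\ell_0^\beta$, the degree-$p$ Taylor remainder of $\theta_g$ between $x$ and $y$ is at most $C|y-x|^\beta$, and $|\nabla\theta_g|\le C\ell_0^{\beta-1}$ if $\beta>1$.*

*Take any list of pairs $(x,g)$ that is independent of the pilot and has a bounded number of entries per block. The pilot can generate coins for this list whose joint law is within $o(1)$, in total variation, of independent Bernoulli$(\pi_g(x))$ variables.*

**Nomination.** In each cell, list the main units in random order as

$$(x,g),\ (x+z_1,h_1),\ \dots,\ (x+z_k,h_k).$$

Require $x$ to lie in the concentric cube of half the side. Require also that $h_1<\dots<h_{G-1}$ are the labels other than $g$. The cell is then nominated by one of two rules.

*Rule A.* Nominate if $k=G-1$ and $(z_1,\dots,z_{G-1})\in\Omega$. In model $\mathcal R$ with $\beta>1$, use the centroid region

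$$\Omega=\Big\{\max_j|z_j|\le N^{-1/d}\rho,\quad\Big|\sum_jz_j\Big|\le N^{-1/d}\eta\Big\}.$$

In all other cases use the caliper region $\Omega=\{\max_j|z_j|\le r'\}$, where $r'$ is a small constant multiple of $r$.

*Rule B.* This rule is added only in $\mathcal S$ with $\beta>2$. If $k=G$, $\max_{j<G}|z_j|\le\kappa R$ and $|z_G|\le R$, nominate with probability

$$\tfrac12\{1+\mathbb I(h_G=g)J(z_G/R)\}.$$

Here $\kappa$ is a small constant and $J$ is a known polynomial with $|J|\le1$ on the unit ball, defined in (7).

**Selection.** In a nominated cell, toss the coin of Lemma 1 for every unit. If all coins succeed, the first unit becomes a candidate. Its companions are always discarded.

Let $\delta=N^\tau M^{-1/2}$ for the centroid region and $\delta=M^{-1/2}$ otherwise. Take the first $m'=\lceil\sqrt m/\delta\rceil$ candidates in a fixed ordering of the cells, and sample $m$ of them uniformly from each group. Abort if any step is impossible.

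### 4.2 Rates

Our main result gives the exact order in the smooth model. In all statements $m=m_N$ and $N\to\infty$.

**Theorem 1.** *Let $G\ge2$ and $0<\beta<d/2$. Then*

$$\Delta_N(m,\mathcal S)\to\begin{cases}0&\text{if }m/N^{\gamma(b_S)}\to0,\\ 1&\text{if }m/N^{\gamma(b_S)}\to\infty.\end{cases}$$

*The second conclusion holds even if the pooled covariate density is known to be uniform.*

Since $b_S/D$ decreases strictly to zero as $G$ grows, the exponent decreases strictly to $2\beta/d$. So the largest experiment for any one pair of treatments is polynomially larger than the largest experiment for three or more.

A rough covariate density has a further cost when $\beta>1$.

**Theorem 2.** *Let $G\ge3$, $0<\beta\le2$ and $\beta<d/2$. For every $\epsilon>0$,*

$$\Delta_N(m,\mathcal R)\to\begin{cases}0&\text{if }m\le N^{\gamma(b_R)-\epsilon},\\ 1&\text{if }m\ge N^{\gamma(b_R)+\epsilon}.\end{cases}$$

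One might expect that concentrating the covariates on a smaller set can only make matching easier. This is false, because the set may contain very few centroid configurations.

**Theorem 3.** *Let $G\ge3$ and $1<\beta<\min(2,d/2)$. There is $\epsilon>0$ such that $\Delta_N(m,\mathcal A)\to1$ whenever $m\ge N^{\gamma(b_R)-\epsilon}$.*

These converses cover every design, including one that minimizes a nearest neighbor statistic. They also concern ordinary inference. For any design above the threshold, the proofs produce a law in the model and a bounded outcome vector that treatment does not affect. With probability tending to one, either the design aborts or Fisher's test with a linear statistic rejects this true null.

Finally, studies often match each group to the overall population (Bennett et al., 2020; Dunipace, 2022). Define $\Delta_N^{\rm rep}$ like $\Delta_N$, but with the loss $d_{\rm TV}(\mathbf X,F^{\otimes Gm})$.

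**Theorem 4.** *Let $G\ge2$, $0<\beta<d/2$ and $\mathcal P\in\{\mathcal S,\mathcal R\}$. For every $\epsilon>0$, $\Delta_N^{\rm rep}(m,\mathcal P)$ tends to zero if $m\le N^{2\beta/d-\epsilon}$, and to one if $m\ge N^{2\beta/d+\epsilon}$.*

## 5 Summary and remarks

**Findings.** When $\beta<d/2$, no design can keep a positive fraction of the sample and imitate a randomized experiment uniformly over our models. The attainable size falls polynomially with each arm. Insisting on the original population gives the same exponent as letting the number of arms grow without bound. Our rate-optimal designs use companions to cancel the unknown assignment probabilities and then discard them.

**Further research.** We have not found the exponent in $\mathcal R$ for $G\ge3$ and $\beta>2$, or the exponent in $\mathcal A$. Our designs use $\beta$ and $L$, and their constants have not been tuned for finite samples. Assumptions on the outcomes would weaken the balance required and may permit larger samples.

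## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bartlett, M. S. (1963). Statistical estimation of density functions. *Sankhyā A* 25.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32.

Bennett, M., Vielma, J. P. and Zubizarreta, J. R. (2020). Building representative matched samples with multi-valued treatments in large observational studies. *J. Comput. Graph. Statist.* 29.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Statist. Soc. B* 82.

Chen, H. and Small, D. S. (2022). New multivariate tests for assessing covariate balance in matched observational studies. *Biometrics* 78.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

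Dunipace, E. A. (2022). Graph-based tests for multivariate covariate balance under multi-valued treatments. arXiv:2207.10855.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.

King, G. and Nielsen, R. (2019). Why propensity scores should not be used for matching. *Political Analysis* 27.

Lopez, M. J. and Gutman, R. (2017). Estimation of causal effects with multiple treatments: a review and new ideas. *Statist. Sci.* 32.

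Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *J. R. Statist. Soc. B* 86.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Statist. Soc. B* 67.

Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika* 109.

von Neumann, J. (1951). Various techniques used in connection with random digits. *Natl. Bur. Standards Appl. Math. Ser.* 12.

## A Proofs

We first analyze the designs. We then prove a general converse and apply it to Theorems 1–3. The converse in Theorem 4 has a separate short proof.

Constants $c,C$ depend only on $G,d,\beta,L$ and fixed tuning constants. Bounds are uniform over the model. Since $b\le\beta<d/2$, equation (1) gives

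$$\gamma<1,\qquad\gamma<4\beta/d.\tag{4}$$

### A.1 Proof of Lemma 1

Split the pilot at random into $\lceil\log^3N\rceil$ batches. Their restrictions to the blocks are independent Poisson processes.

Fix a block and rescale it to the unit cube. Let $u_g=f_g/\omega\in[1/L,L]$, and let $P_g$ be its degree-$p$ Taylor polynomial at a corner. In these coordinates, $\|u_g-P_g\|_\beta\le C\ell_0^\beta$.

From one batch, compute a polynomial estimate $\hat u_g$ of degree at most $p$.

- In $\mathcal S$, use the orthogonal series estimator. Its mean is the $L^2$ projection of $u_g$.
- In $\mathcal R$, use least squares regression of $\mathbb I(Z=g)$. Its mean given the covariates is the empirical projection of $u_g$.

Both projections fix $P_g$ and are bounded in supremum norm. For the second, this holds on the event that the normalized Gram matrix has least eigenvalue at least $c$. Replace $\hat u_g$ by 1 if that event fails or if $\hat u_g$ leaves $[1/(2L),2L]$.

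The batch has on average at least $cN^\tau/\log^3N$ points in the block. By Bernstein's inequality, replacement has probability $O(N^{-2})$. By Cauchy–Schwarz, it contributes $O(N^{-1})$ to the bias. Thus the polynomial $\bar u_g=\mathbb E\hat u_g$ is within $C\ell_0^\beta$ of $P_g$ in supremum norm, and hence in Hölder norm.

Put $\pi_g=1/(4L\bar u_g)$ and $\theta_g=u_g/\bar u_g-1$. Then $\|\theta_g\|_\beta\le C\ell_0^\beta$ in the rescaled coordinates. Undoing the scaling gives the three stated bounds.

Each fresh batch gives a toss with success probability $\bar u_g(x)/(2L)\ge1/(4L^2)$, by using the probability $\hat u_g(x)/(2L)$. Let $W$ be the number of tosses needed for $n=\lceil\log^2N\rceil$ successes. Then

$$\mathbb EW=2Ln/\bar u_g(x),\qquad\mathbb P(W>8L^2n)\le e^{-n/4}.$$

Let the final coin succeed with probability $\min\{1,W/(8L^2n)\}$. This uses $O(n)$ batches, and its success probability is $\pi_g(x)+O(e^{-n/4})$. There are enough batches for a bounded number of independent coins per block. Summing the errors over the $O(N)$ coins proves the lemma. ∎

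### A.2 Proof of the positive parts of Theorems 1, 2 and 4

By (4), we can choose $\tau<1-\gamma$ so small that $\ell_0^{2\beta}\le M^{-1/2}$ for large $N$.

Cells are nominated independently, each with probability $O(M/N)$, and a block contains $O(N^\tau)$ cells. For a large constant $K$, the probability that some block has $K$ nominations is at most $N(CN^{\tau+\gamma-1})^K\to0$. By Lemma 1, we may therefore use ideal independent coins. The cells are then independent.

**Rule A.** Fix a cell, let $n_0=O(1)$ be its expected number of main units, and put $\nu=N/(16L)$. All calipers are $o(N^{-1/d})$, so the region around an eligible $x$ lies inside the cell. The density of a candidate at $(x,g)$ from Rule A is

$$e^{-n_0}\frac{\nu^G}{G!}\,\omega(x)\{1+\theta_g(x)\}\int_\Omega\prod_{j<G}\omega(x+z_j)\{1+\theta_{h_j}(x+z_j)\}\,dz.$$

Let $U\theta$ be the mean of $(G-1)^{-1}\sum_j\theta(x+z_j)$ under the law on $\Omega$ with density proportional to $\prod_j\omega(x+z_j)$. This law is symmetric in the $z_j$. The last display therefore equals

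$$e^{-n_0}\mu_A\Big\{1+\sum_hU\theta_h+\theta_g(x)-U\theta_g+O(\ell_0^{2\beta})\Big\}.\tag{5}$$

Here $\mu_A\asymp N^G|\Omega|\asymp M$ does not depend on $g$. In $\mathcal S$ it is the known constant $\nu^G|\Omega|/G!$.

Apart from the remainder, only $\theta_g(x)-U\theta_g$ depends on $g$. We bound it using Lemma 1.

- If $\beta\le1$, it is $O(r^\beta)=O(M^{-1/2})$.
- In $\mathcal S$ with $1<\beta\le2$, the linear Taylor term averages to zero, and the same bound holds.
- For the centroid region, it is at most $C\ell_0^{\beta-1}N^{-1/d}\eta+C(N^{-1/d}\rho)^\beta\le CN^\tau M^{-1/2}$, by (3).

**Rule B.** Now work in $\mathcal S$ with $\beta>2$. Let $V$ be uniform on the unit ball, write $U_a\theta=\mathbb E\,\theta(x+aV)$, and let $v_a$ be the volume of a ball of radius $a$. If $\mathbb EJ(V)=0$, Rule B contributes the density

$$e^{-n_0}\mu_B\{1+\theta_g(x)\}\prod_{h\ne g}(1+U_{\kappa R}\theta_h)\Big\{1+\frac1G\sum_hU_R\theta_h+\frac1G\mathbb E[J(V)\theta_g(x+RV)]\Big\},$$

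where

$$\mu_B=\frac{G\nu^{G+1}v_{\kappa R}^{G-1}v_R}{2(G+1)!}\asymp\kappa^DM(r/R)^2.$$

Add this to (5). Up to $O(M\ell_0^{2\beta})$, the part that depends on $g$ is $e^{-n_0}\mathcal D\theta_g$, with

$$\mathcal D\theta=\mu_A\{\theta(x)-U_{r'}\theta\}+\mu_B\Big\{\theta(x)-U_{\kappa R}\theta+\frac1G\mathbb E[J(V)\theta(x+RV)]\Big\}.\tag{6}$$

Define $J$ as the unique polynomial of degree at most $p$ with $\mathbb EJ(V)=0$ and, for multi-indices $1\le|j|\le p$,

$$\mathbb E[J(V)V^j]=G\Big\{\frac{\mu_A}{\mu_B}\Big(\frac{r'}R\Big)^{|j|}+\kappa^{|j|}\Big\}\mathbb EV^j.\tag{7}$$

Substituting monomials in (6) shows that $\mathcal D$ annihilates all polynomials of degree at most $p$.

Given $\kappa$, choose the constant $r'/r\le1$ so that $\mu_Ar'^2\le\kappa^2\mu_BR^2$. The right side of (7) is zero for $|j|=1$, and is at most $2G\kappa^2$ in absolute value for $|j|\ge2$. Hence $\|J\|_\infty\le C\kappa^2$ with $C$ independent of $\kappa$. A small fixed $\kappa$ makes Rule B a valid probability. Taylor's theorem and (2) now give

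$$|\mathcal D\theta_g|\le C(\mu_Ar^\beta+\mu_BR^\beta)\le CMr^2R^{\beta-2}=CM^{1/2}.$$

**Conclusion.** In every case, the candidate density is $a(x)\{1+O(\delta)\}$, where $a(x)\asymp M$ on the eligible part of each cell and does not depend on $g$. By independence of the cells, there are at least $cM$ candidates with probability tending to one. Given their covariates, their labels are independent with probabilities $\{1+O(\delta)\}/G$.

Suppose $m\delta^2\to0$. Then $m\ll m'\ll\delta^{-2}\le M$. The Kullback–Leibler divergence of the first $m'$ labels from independent uniform labels is $O(m'\delta^2)\to0$.

With uniform labels, every group has $m$ units with probability tending to one. Given that event, symmetry makes the selected array of indices a uniform injection into the $m'$ candidates, so $\mathbf X$ is exchangeable. Pinsker's inequality gives $\Delta\to0$. This proves the positive part of Theorem 1, and that of Theorem 2 on taking $2\tau<\epsilon$.

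For Theorem 4, note that $\mathcal S\subset\mathcal R$ after enlarging $L$. Choose $\tau$ small and $m\ll m'\ll\ell_0^{-2\beta}$. Toss the coin for model $\mathcal R$ for each of the first $m'$ main units. A block contains on average $O(\ell_0^{d-2\beta})$ of them, so Lemma 1 applies as before.

The successful units are independent with density proportional to $f(x)\{1+\theta_g(x)\}$, and there are at least $cm'$ of them with probability tending to one. Their total divergence from independent draws with density $f(x)/G$ is $O(m'\ell_0^{2\beta})\to0$. Selecting $m$ from each group finishes the proof. ∎

### A.3 A general converse

Fix $\tau>0$ and an integer $K>1/\tau$. Let $f_0$ be a density on $[0,1]^d$, and let $\ell$ satisfy $N\ell^d\|f_0\|_\infty\le N^{-\tau}$. Both may depend on $N$.

Cover $[0,1]^d$ by disjoint grid cubes $Q$ of side $\ell$, and let $Q^*$ be the concentric cube of side $3\ell$. In *local coordinates*, $Q=[0,1)^d$ and $Q^*=[-1,2)^d$.

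Consider functions of $x\in Q$ and $u,y_1,\dots,y_k\in Q^*$. Such a function has *cost* at most $B$ if it is an integral, against a signed measure of total variation at most $B$, of products

$$q(u)\,t(x)\prod_{j\le k}t_j(y_j).$$

Here $q$ is supported in $Q^*$, $\|q\|_\beta\le1$ on $\mathbb R^d$, and $|t|,|t_j|\le1$.

A *kernel* is a family $H_k(u;x,y)$, $0\le k<K$, with each member symmetric in $y=(y_1,\dots,y_k)$. For a unit $i$ at $x\in Q$, let $y$ list the other units in $Q^*$, and put

$$\Lambda_i=(G-1)H_k(x;x,y)-\sum_{j\le k}H_k(y_j;x,y).$$

Set $\Lambda_i=\infty$ if $k\ge K$.

**Lemma 2.** *Suppose every $H_k$ has cost at most $B$, and $H_k(y_j;x,y)\ge0$ for all $j$. Let $\lambda,M'>0$ satisfy*

$$\mathbb E\sum_{i\le N}(\lambda-\Lambda_i)_+\le\lambda M'\tag{8}$$

*for every covariate density $f\le2f_0$. Suppose also that*

$$\frac m{M'}\to\infty,\qquad\frac{\sqrt m\,\ell^\beta\lambda}B\to\infty,\qquad\frac\lambda{B\ell^\beta}\to\infty.\tag{9}$$

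*Then the minimax loss tends to one over the laws in $\mathcal A$ with $f_0/2\le f\le2f_0$. If the kernel is a single function of $(u,x)$, the laws with $f=f_0$ suffice.*

*Proof.* The plan is to build a prior under which nearly every unit has a positive posterior bias, so that no selection can cancel the total.

**Step 1: realizing the kernel.** Fix a small $c_1>0$. We construct random functions $(q,t,\phi)$, with $q,t$ as above and $|\phi-1|\le c_1$, such that

$$\mathbb E\Big[q(u)t(x)\phi(x)\prod_{j\le k}\phi(y_j)\Big]=\frac{H_k(u;x,y)}{CB}\quad\text{for all }k<K.\tag{10}$$

For a single function of $(u,x)$, take $\phi=1$, normalize its representation, and absorb the signs into $t$.

In general, use the polarization identity

$$\sum_{\pi}\prod_jt_{\pi(j)}(y_j)=\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\prod_j\sum_l\varepsilon_lt_l(y_j)\Big],$$

where $\pi$ runs over permutations and the $\varepsilon_l$ are independent signs. Since $H_k$ is symmetric, it is an integral of products $q(u)t(x)\prod_j\tilde t(y_j)$ with $|\tilde t|\le1$, against a measure of total variation at most $CB$.

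For any $k'<K$, the coefficient of $z_0^0z_1^k$ in $\prod_{j\le k'}\{z_0+z_1\tilde t(y_j)\}$ is $\mathbb I(k'=k)\prod_j\tilde t(y_j)$. By interpolation, this coefficient is a fixed linear combination of the values on a $K\times K$ grid in $[1-c_1/2,1]\times[0,c_1/2]$.

At each grid point take $\phi=z_0+z_1\tilde t$, and replace $t$ by $t/(2\phi)$. Sum over the grid and over $k$. Absorb all signs into $t$ and normalize, adding mass at $t=0$ if needed. This gives (10).

**Step 2: the prior.** Give each cube an independent copy $(q_Q,t_Q,\phi_Q)$, with $\phi_Q=1$ outside $Q^*$. Independently draw a uniform label $g_Q$, and set $\xi_{Q,g}=\mathbb I(g_Q=g)-1/G$. With $a=c_1\ell^\beta$, define

$$e_g=\frac1G\Big(1+a\sum_Q\xi_{Q,g}q_Q\Big),\qquad\Phi=\prod_Q\phi_Q,\qquad f=\frac{f_0\Phi}{\int f_0\Phi}.$$

Each point lies in at most $3^d$ enlarged cubes. For small $c_1$, these laws belong to $\mathcal A$ and satisfy $f_0/2\le f\le2f_0$.

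The prior is this product law reweighted by $(\int f_0\Phi)^N$. Relative to the product law, the posterior density is then proportional to

$$\prod_{i\le N}\Phi(X_i)\Big\{1+a\sum_Q\xi_{Q,Z_i}q_Q(X_i)\Big\}.\tag{11}$$

Define $\Psi(x,g)=\xi_{Q,g}t_Q(x)$ for $x\in Q$. Then $|\Psi|\le1$ and $\sum_g\Psi(x,g)=0$. For any design, let

$$T=\sum_{g,j}\Psi(X_j^{(g)},g).$$

**Step 3: the posterior bias.** Link two units when they lie in a common $Q^*$. Counting trees on $K+1$ units shows that some component has more than $K$ units with probability at most $CN^{1-\tau K}\to0$. Work outside this event.

Each $Q^*$ meets at most one component, so (11) factorizes over components. Given the data and the design's randomness, the variance of $T$ is therefore at most $KGm$.

For a unit $i$ in $Q$, expand its component's factor of (11) in powers of $a$. Under the product law, the $\xi_Q$ are independent and centered, with

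$$\mathbb E\,\xi_{Q,g}\xi_{Q,h}=\{G\,\mathbb I(g=h)-1\}/G^2.$$

By (10), the posterior mean of $\Psi(X_i,Z_i)$ is

$$\frac{a\Gamma_i}B\sum_{j:X_j\in Q^*}\{G\,\mathbb I(Z_j=Z_i)-1\}H_k(X_j;x,y)+O(a^2),$$

where the sum includes $j=i$. The factor $\Gamma_i\in[c,C]$ collects constants, the expectations of the other $\phi_{Q'}$, and the component's normalizing constant.

Since $H_k(y_j;x,y)\ge0$, the sum is at least $\Lambda_i$. The posterior mean is thus at least

$$\frac aB\{c\lambda-C(\lambda-\Lambda_i)_+\}-Ca^2.$$

Sum this over the selected units. By (8), (9) and Markov's inequality, with probability tending to one every possible selection gives $T$ a posterior mean of at least $cma\lambda/B\gg\sqrt m$. Chebyshev's inequality then gives, for each fixed $A$ and on average over the prior,

$$\mathbb P(\text{no abort and }T<A\sqrt m)\to0.\tag{12}$$

**Step 4: comparison with randomization.** Permute the labels of any $Gm$ fixed points. For $i\ne j$,

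$$\mathbb E\,\Psi(x_i,Z_i)\Psi(x_j,Z_j)=-\frac{\sum_g\Psi(x_i,g)\Psi(x_j,g)}{G(Gm-1)}.$$

The permuted statistic therefore has second moment at most $2Gm$. For every draw from the prior,

$$\Delta\ge1-\mathbb P(\text{no abort and }T<A\sqrt m)-2G/A^2.$$

Average over the prior, apply (12), and let $A\to\infty$. ∎

The outcome vector mentioned after Theorem 3 is $(\Psi(X,g))_{g\le G}$. When $T\ge A\sqrt m$, Step 4 bounds its permutation $p$-value by $2G/A^2$.

We will use two cost bounds. Let $\varphi$ be a fixed smooth function with compact support.

**(a)** If $\sigma\le1$ and $\varphi((u-x)/\sigma)$ vanishes for $|u-x|>1/2$, its cost is at most $C\sigma^{-\beta}$. To see this, multiply by a smooth cutoff in $u$ that is supported in $Q^*$ and equals one within distance $1/2$ of $Q$. Then apply Fourier inversion. The factor $e^{i\zeta\cdot u/\sigma}$ has Hölder norm at most $C(1+|\zeta|/\sigma)^\beta$.

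**(b)** If $w$ is a linear combination of $x,y_1,\dots,y_k$, multiplication by $\varphi(w/\sigma)$ multiplies the cost by at most $C$, for any $\sigma>0$. This also follows from Fourier inversion, and now no exponential involves $u$.

In both arguments, passing to real and imaginary parts costs only a constant.

### A.4 Proof of the converse in Theorem 1

Take $f_0=1$ and $\ell=2R$. Then $N\ell^d$ is at most a negative power of $N$.

Let $\varphi(v)=\exp\{-|v|^2/(1-|v|^2)\}$ for $|v|<1$, and $\varphi(v)=0$ otherwise. This function is smooth, with $\varphi(0)=1$ and $0\le\varphi(v)\le(1-|v|^2)_+$. Use the kernel $\varphi(2(u-x))$, whose cost is bounded by (a). In the original coordinates,

$$\Lambda_i=G-1-\sum_{j\ne i}\varphi\big((X_j-X_i)/R\big).$$

Put $\lambda=(r/R)^2$. Always $\Lambda_i\ge-K$. If at most $G-1$ other units lie within $R$ of unit $i$, then $\Lambda_i\ge0$. If in addition at most $G-2$ lie within $r$, then $\Lambda_i\ge\lambda$. By (2),

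$$\mathbb E\sum_i(\lambda-\Lambda_i)_+\le C\lambda N^Gr^D+CN^{G+1}R^{Gd}\le C\lambda M.$$

Also $\ell^\beta\lambda\asymp M^{-1/2}$, and $\lambda/\ell^\beta\ge cN^{2\beta/d-\gamma/2}\to\infty$ by (4). Lemma 2 applies whenever $m/M\to\infty$. Its laws have $f=1$, so they belong to both $\mathcal S$ and $\mathcal R$. ∎

### A.5 Proof of the converse in Theorem 2

Section A.4 covers $\beta\le1$. Let $1<\beta\le2$. Take $f_0=1$ and $\ell=N^{-(1+\tau)/d}$ with $\tau<\epsilon$, and take $\eta,\rho$ as in (3). We work in local coordinates.

Let $0\le\psi\le1$ be smooth, equal to one on $|z|\le1$ and to zero on $|z|\ge2$. Write $z_j=y_j-x$. For a set $I$ of $G-1$ indices and a dyadic $\sigma\in[4\rho,1/4]$, define

$$w_I=\sum_{j\in I}z_j,\qquad c_{I,\sigma}=\prod_{j\in I}\psi\Big(\frac{z_j}{2\rho}\Big)\prod_{j\notin I}\Big\{1-\psi\Big(\frac{z_j}{2\sigma}\Big)\Big\}.$$

With $v(w)=\{1-\psi(2w/\eta)\}\,w/|w|$, use the kernel

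$$H_k=\eta\,\psi\Big(\frac{u-x}\rho\Big)+\sum_{I,\sigma}\sigma^{\beta-1}c_{I,\sigma}\big\{4\rho-\langle u-x,v(w_I)\rangle\big\}\psi\Big(\frac{u-x}\sigma\Big).\tag{13}$$

**Cost.** The first term has cost at most $C\eta\rho^{-\beta}=C$. On the bounded range of $w_I$, the function $v$ is a sum of $O(\log N)$ dilates of the smooth function $\{\psi(w)-\psi(2w)\}w/|w|$. By (a) and (b), each other term has cost at most

$$C\sigma^{\beta-1}(\rho+\sigma\log N)\sigma^{-\beta}\le C\log N.$$

So we may take $B=C\log^2N$.

**Signs.** Suppose $c_{I,\sigma}\ne0$. Then $|z_j|\le4\rho\le\sigma$ for $j\in I$, and $|z_j|\ge2\sigma$ otherwise. The corresponding term of (13) is therefore nonnegative at each $y_j$. Its contribution to $\Lambda_i$ is

$$\sigma^{\beta-1}c_{I,\sigma}\langle w_I,v(w_I)\rangle\ge0.\tag{14}$$

If $n$ other units lie within $2\rho$ of $x$, the first term contributes at least $\eta(G-1-n)$. In particular, $\Lambda_i\ge-K\eta$.

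**Exceptional units.** Put $\sigma_I=\min(1,\min_{j\notin I}|z_j|)$. Call a unit exceptional if either of the following holds.

- (i) At least $G$ other units lie within $32\rho$.
- (ii) Some $I$ has $\max_{j\in I}|z_j|\le2\rho$ and $|w_I|\sigma_I^{\beta-1}<8\eta$.

Every other unit has $\Lambda_i\ge\eta$. This is immediate if $n\le G-2$. Otherwise $n=G-1$, and these neighbors form a set $I$ with $\sigma_I\ge32\rho$ and $|w_I|\ge8\eta$. Choose a dyadic $\sigma\in[\sigma_I/8,\sigma_I/4]$. Then $c_{I,\sigma}=1$, and (14) equals $\sigma^{\beta-1}|w_I|\ge\eta$.

In local coordinates, the other units have bounded intensity. Event (i) has probability at most $C\rho^{Gd}\le C\rho^{d(G-2)}\eta^d$, since $\beta\le2$. For (ii), integrate over $G-2$ members of $I$, then over $w_I$, and, if $\sigma_I<1$, over the unit attaining $\sigma_I$. The probability is at most

$$C\rho^{d(G-2)}\Big[\eta^d+\int_{|z|\le1}\min\{1,\eta^d|z|^{-d(\beta-1)}\}\,dz\Big]\le C\rho^{d(G-2)}\eta^d\log N.\tag{15}$$

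By (3), condition (8) holds with $\lambda=\eta$ and $M'=CM\log N$. If $m\ge MN^\epsilon$, then $m/M'\to\infty$ and

$$\sqrt m\,\ell^\beta\eta/B\ge cN^{\epsilon/2-\tau\beta/d}/\log^2N\to\infty.$$

The last condition in (9) follows from $\eta/\ell^\beta\ge N^{2\beta/d-\gamma/2}$ and (4). Lemma 2 applies, and its laws belong to $\mathcal R$. ∎

### A.6 Proof of Theorem 3

The construction in Section A.5 works for any $\eta$ that is a negative power of $N$, with $\rho=\eta^{1/\beta}$. We keep it and change $f_0$.

Behrend's (1946) construction gives a set $E\subset\{0,\dots,n-1\}$ of size $n^{1-o(1)}$ in which

$$a_1+\dots+a_{G-1}=(G-1)a_0$$

has only constant solutions. Explicitly, let $k=\lceil\sqrt{\log n}\rceil$ and $h=\lfloor n^{1/k}/G\rfloor$. Among the integers with $k$ digits in base $Gh$, all digits below $h$, take the largest class with a common sum of squared digits. It has at least $h^{k-2}/k$ members. The equation involves no carries, so strict convexity forces equality of the $a_j$.

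Put $\zeta=(\eta\rho)^{1/2}$ and $n=\lfloor1/(\ell\zeta)\rfloor$. Let $f_0$ be uniform on

$$\big\{\ell\zeta\,(E+[0,1/(2G)])\big\}^d.$$

Then $\|f_0\|_\infty=N^{o(1)}$. Lemma 2 is available with $\tau/2$ in place of $\tau$, and the local intensity remains bounded. Split event (ii) into two cases.

- If $|w_I|<\zeta/2$, the integer equation holds in every coordinate. Hence $|z_j|\le C\zeta$ for all $j\in I$, and $\zeta$ replaces $\rho$ in (15).
- If $|w_I|\ge\zeta/2$, then $\sigma_I\le(16\eta/\zeta)^{1/(\beta-1)}$. Only the part of the integral in (15) within this radius remains.

Since $\beta<2$, no logarithm arises. A unit is exceptional with probability at most

$$C\rho^{d(G-2)}\eta^d\Big\{\rho^{d(2-\beta)}+(\zeta/\rho)^{d(G-2)}+(\eta/\zeta)^{d(2-\beta)/(\beta-1)}\Big\}.$$

Because $G\ge3$ and $1<\beta<2$, the braces are at most $3\eta^{c_2}$, where $c_2>0$ depends only on $G,d,\beta$.

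Now take $\eta$ to be $N^\epsilon$ times its value in (3). For a sufficiently small fixed $\epsilon$, the gain $\eta^{c_2}$ makes (8) hold with $M'=MN^{-2\epsilon}$. If $m\ge MN^{-\epsilon}$ and $\tau<\epsilon$, then $m/M'\to\infty$ and

$$\sqrt m\,\ell^\beta\eta/B\ge cN^{\epsilon/2-\tau\beta/d}/\log^2N\to\infty.$$

Increasing $\eta$ preserves the last condition in (9). Lemma 2 completes the proof. ∎

### A.7 Proof of the converse in Theorem 4

Partition $[0,1]^d$ into cubes of side $\ell\asymp N^{-(1+\tau)/d}$, with $\tau<\epsilon$. Let $\xi(x)$ equal an independent random sign $\xi_Q$ on each cube. Let $\chi$ consist of a rescaled copy, inside each cube, of one nonzero smooth bump with values in $[0,1]$.

With $a=c_1\ell^\beta$, take

$$f_1=\frac{1+a\xi\chi}{I_0},\qquad f_g=\frac1{I_0}\quad(g>1),\qquad I_0=G+a\int\xi\chi.$$

For small $c_1$, these laws lie in $\mathcal S\cap\mathcal R$. Reweight the law of the signs by $I_0^N$. The signs are then independent under the posterior, with

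$$\mathbb E(\xi_Q\mid\text{data})=\tanh\Big(\sum_{i:X_i\in Q,\,Z_i=1}\operatorname{artanh}\{a\chi(X_i)\}\Big).$$

This lies between the largest of the numbers $a\chi(X_i)$ and their sum.

Put $t=\xi-a\chi$ and $T=\sum_{j\le m}t(X_j^{(1)})$. Every unit of group 1 has a nonnegative posterior mean of $t(X_i)$. With probability tending to one, each cube holds a bounded number of units. For every selection, $T$ then has nonnegative posterior mean and posterior variance $O(m)$.

On the other hand, $\int\xi$ has posterior mean between $0$ and $aN\ell^d=o(a)$. Its posterior variance is at most $\ell^d=o(a^2)$. So, with probability tending to one,

$$\int t\,dF=\frac{G\int\xi-(G-1)a\int\chi+O(a^2)}{I_0}\le-ca.$$

Under $F^{\otimes Gm}$, the statistic $T$ therefore has mean at most $-cam$ and variance $O(m)$.

If $m\ge N^{2\beta/d+\epsilon}$, then $a\sqrt m\to\infty$. Consider the event that the design aborts or $T>-cam/2$. On average over the prior, its probability tends to one under the design and to zero under $F^{\otimes Gm}$. Hence $\Delta_N^{\rm rep}\to1$. ∎
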